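# Solving monotone affine stochastic variational inequalities with nonmonotone scenarios by progressive hedging

Claude

*Autonomous unpublished manuscript*

**Abstract** Progressive hedging is known to converge linearly on solvable multistage stochastic variational inequalities with finitely many scenarios, affine mappings and polyhedral constraints, provided the mapping in every scenario is monotone. It is shown here that monotonicity is needed only in expectation, and only among feasible nonanticipative responses. The unmodified algorithm still converges R-linearly from every starting point once its parameter exceeds a threshold depending on the problem. No strong monotonicity, elicitability or uniqueness is assumed. If convergence is to hold for all polyhedral constraints, monotonicity on the nonanticipativity subspace is also necessary. A version for smooth nonlinear mappings is proved under a somewhat stronger monotonicity condition, a constraint qualification, uniqueness and an error bound, for bounded sets of starting points. An example shows that the error bound cannot be omitted.

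## 1 Introduction

A multistage stochastic variational inequality, in the sense of Rockafellar and Wets [1], describes optimality or equilibrium when each decision may use only the information revealed before it is taken. Once the information constraints are priced, the problem splits into one small problem per scenario. The progressive hedging algorithm [2] searches for such prices. Rockafellar and Sun [3] identified its variational inequality version with the proximal point algorithm [4] applied to a partial inverse [5]. They deduced that it converges whenever a solution with prices exists, and does so linearly for affine mappings and polyhedral sets [3, Theorem 2].

Their argument needs the mapping in every scenario to be monotone, as do the recent inexact, variable-metric and block-activated methods in [6–8]. The problem being solved is monotone under a much weaker condition, because expectations can cancel the nonmonotonicity of individual scenarios. A game that is zero-sum on average, but not in each scenario, is a simple instance.

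The main existing remedy is Rockafellar's elicitation of monotonicity [9], which has been applied to stochastic games and pseudomonotone problems in [10, 11]. It covers affine mappings that are *strongly* monotone on the nonanticipative responses, but it can fail for merely monotone ones. The closest work to ours is that of Evens, Latafat and Patrinos [12], who go beyond elicitability through a semimonotonicity condition; see also [13, 14]. That condition admits some nonmonotone problems, yet it too leaves out monotone affine ones. We show that progressive hedging with a large parameter solves all solvable monotone affine problems with polyhedral constraints.

To be precise, let $\Xi$ be a finite set of scenarios $\xi=(\xi_1,\dots,\xi_N)$ with positive probabilities. Let $\mathcal L$ be the space of responses $x:\Xi\to\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}=\mathbb R^n$, where $n_1\ge1$, with
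$$\langle x,w\rangle=E_\xi[x(\xi)\cdot w(\xi)].\tag{1.1}$$
The nonanticipativity subspace $\mathcal N$ consists of the responses whose $k$th component depends only on $(\xi_1,\dots,\xi_{k-1})$. We put $\mathcal M=\mathcal N^\perp$ and write $P_{\mathcal N},P_{\mathcal M}$ for the orthogonal projections. Nonempty closed convex sets $C(\xi)\subset\mathbb R^n$ and continuous mappings $F(\cdot,\xi):\mathbb R^n\to\mathbb R^n$ determine
$$\mathcal C=\{x\in\mathcal L\mid x(\xi)\in C(\xi)\ \forall\xi\},\qquad \mathcal F(x)(\xi)=F(x(\xi),\xi).\tag{1.2}$$
The stochastic variational inequality in basic form is
$$-\mathcal F(x)\in N_{\mathcal C\cap\mathcal N}(x),\tag{1.3}$$
and in extensive form it is
$$x\in\mathcal N,\qquad w\in\mathcal M,\qquad -\mathcal F(x)-w\in N_{\mathcal C}(x).\tag{1.4}$$
Let $Z$ be the set of pairs $(x,w)$ satisfying (1.4). The first member of any such pair solves (1.3). Conversely, every solution of (1.3) arises this way if $\mathcal C$ is polyhedral or if $\mathcal N$ meets $\operatorname{ri}\mathcal C$ [1].

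The assumption in [3] amounts to monotonicity of $\mathcal F$ on all of $\mathcal C$. Ours says only that (1.3) is a monotone variational inequality:
$$\langle\mathcal F(x)-\mathcal F(x'),x-x'\rangle\ge0\quad\text{for all }x,x'\in\mathcal C\cap\mathcal N.\tag{1.5}$$
For comparison, elicitability asks that $\mathcal F+N_{\mathcal C}+eP_{\mathcal M}$ be maximal monotone for some $e\ge0$. The condition in [12] asks, at least locally, for $e,e'\ge0$ with $ee'<1$ and a pair $(\bar x,\bar w)\in Z$ such that
$$\langle y+\bar w,x-\bar x\rangle\ge-e\|P_{\mathcal M}x\|^2-e'\|P_{\mathcal N}y\|^2\quad\text{when }y\in[\mathcal F+N_{\mathcal C}](x).\tag{1.6}$$
Example 1 satisfies (1.5) but neither of these conditions.

Our main result, Theorem 2, gives global linear convergence under (1.5) for solvable affine polyhedral problems and all large values of the parameter. Theorem 3 shows that no weaker condition on the matrices alone would do. Later sections treat complementarity problems, nonlinear problems and examples.

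The proof measures the price error from a target that moves with the current response. This is in the spirit of the changes of variables used for two-time-scale systems [15]. We combine it with the polyhedral error bounds of Hoffman [16] and Robinson [17], and pass from an error bound to a linear rate as in Luque [18].

## 2 Progressive hedging

From now on each $F(\cdot,\xi)$ is Lipschitz continuous on $C(\xi)$ with constant $L$. The parameter satisfies $r>L$, so the subproblems below are strongly monotone and have unique solutions.

**Progressive hedging algorithm.** Start from any $x^0\in\mathcal N$ and $w^0\in\mathcal M$. In iteration $\nu$, obtain $\hat x^\nu(\xi)$ for each $\xi$ from the first line below, and update by the second:
$$\begin{gathered}-F(\hat x^\nu(\xi),\xi)-w^\nu(\xi)-r[\hat x^\nu(\xi)-x^\nu(\xi)]\in N_{C(\xi)}(\hat x^\nu(\xi)),\\ x^{\nu+1}=P_{\mathcal N}\hat x^\nu,\qquad w^{\nu+1}=w^\nu+rP_{\mathcal M}\hat x^\nu.\end{gathered}\tag{2.1}$$

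We split the step into its orthogonal parts:
$$\Delta^\nu=\hat x^\nu-x^\nu=a^\nu+b^\nu,\qquad a^\nu=x^{\nu+1}-x^\nu\in\mathcal N,\qquad b^\nu=r^{-1}(w^{\nu+1}-w^\nu)\in\mathcal M.\tag{2.2}$$
Then (2.1) says that, for some $v^\nu\in N_{\mathcal C}(\hat x^\nu)$,
$$\mathcal F(\hat x^\nu)+v^\nu=-ra^\nu-w^{\nu+1},\qquad \hat x^\nu=x^{\nu+1}+b^\nu.\tag{2.3}$$

With any $\hat x\in\mathcal C$ and $v\in N_{\mathcal C}(\hat x)$ we associate a pair $(x,w)$ and a residual $\rho$:
$$x=P_{\mathcal N}\hat x,\qquad w=-P_{\mathcal M}(\mathcal F(\hat x)+v),\qquad \rho=\|P_{\mathcal N}(\mathcal F(\hat x)+v)\|+\|P_{\mathcal M}\hat x\|.\tag{2.4}$$
The pair lies in $Z$ when $\rho=0$. For $(\hat x^\nu,v^\nu)$ the pair is $(x^{\nu+1},w^{\nu+1})$ and the residual is $\rho^\nu=r\|a^\nu\|+\|b^\nu\|$. Distances in $\mathcal N\times\mathcal M$, written "dist", refer to the norm $\|x\|+\|w\|$, which does not involve $r$. For $r\ge1$,
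$$\rho^\nu\le2r\|\Delta^\nu\|,\qquad \|x^{\nu+1}-x^\nu\|+\|w^{\nu+1}-w^\nu\|\le2r\|\Delta^\nu\|.\tag{2.5}$$

The analysis in [3] rests on the decrease of $\|x^\nu-x'\|^2+r^{-2}\|w^\nu-w'\|^2$ for solutions $(x',w')$. We shear this expression by a mapping $\beta:\mathcal N\to\mathcal M$:
$$Q(x,w;x',w')=\|x-x'\|^2+r^{-2}\|w-w'+\beta(x-x')\|^2.\tag{2.6}$$
The mapping $\beta$ enters only the analysis, not the algorithm.

**Theorem 1** (descent in a sheared distance) *Let $x'\in\mathcal C\cap\mathcal N$, $w'\in\mathcal M$ and $e,\ell\ge0$. Suppose that in iteration $\nu$*
$$\begin{gathered}\langle\mathcal F(\hat x^\nu)-\mathcal F(x'),\hat x^\nu-x'\rangle\ge\langle\beta(x^{\nu+1}-x'),b^\nu\rangle-e\|b^\nu\|^2,\\ \|\beta(x^{\nu+1}-x')-\beta(x^\nu-x')\|\le\ell\|a^\nu\|.\end{gathered}\tag{2.7}$$
*Put $u^\nu=w^\nu-w'+\beta(x^\nu-x')$ and $\Gamma^\nu=\langle v^\nu+\mathcal F(x')+w',\hat x^\nu-x'\rangle$. If $r\ge\max\{8e,2\ell\}$, then*
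$$Q(x^{\nu+1},w^{\nu+1};x',w')\le Q(x^\nu,w^\nu;x',w')-\frac34\|\Delta^\nu\|^2-\frac2r\Gamma^\nu+\frac{2\ell}{r^2}\|\Delta^\nu\|\,\|u^\nu\|.\tag{2.8}$$
*Moreover $\Gamma^\nu\ge0$ when $(x',w')\in Z$.*

*Proof* By (2.3) and orthogonality,
$$\langle\mathcal F(\hat x^\nu)-\mathcal F(x'),\hat x^\nu-x'\rangle+\Gamma^\nu=-r\langle a^\nu,x^{\nu+1}-x'\rangle-\langle w^{\nu+1}-w',b^\nu\rangle.$$
With $u^{\nu+1}$ formed from the same $(x',w')$, the first line of (2.7) gives
$$r\langle a^\nu,x^{\nu+1}-x'\rangle+\langle u^{\nu+1},b^\nu\rangle\le e\|b^\nu\|^2-\Gamma^\nu.$$
By the second line, $u^{\nu+1}=u^\nu+\theta+rb^\nu$ with $\|\theta\|\le\ell\|a^\nu\|$. We have
$$\begin{aligned}\|x^{\nu+1}-x'\|^2&=\|x^\nu-x'\|^2+2\langle a^\nu,x^{\nu+1}-x'\rangle-\|a^\nu\|^2,\\ \|u^{\nu+1}\|^2&=\|u^\nu+\theta\|^2+2r\langle u^{\nu+1},b^\nu\rangle-r^2\|b^\nu\|^2.\end{aligned}$$
The change in $Q$ is therefore at most
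$$-\Big(1-\frac{\ell^2}{r^2}\Big)\|a^\nu\|^2-\Big(1-\frac{2e}r\Big)\|b^\nu\|^2-\frac2r\Gamma^\nu+\frac{2\ell}{r^2}\|a^\nu\|\,\|u^\nu\|,$$
which yields (2.8). The last assertion is the monotonicity of $N_{\mathcal C}$. □

The purpose of the shear is the factor $r^{-2}$ in (2.8). Error bounds give distances of order $r\|\Delta^\nu\|$, so the last term will be of order $\|\Delta^\nu\|^2/r$. Without the shear, the error would be of order $r^{-1}\|b^\nu\|\|x^\nu-x'\|$, and the same bounds would leave it comparable to the descent term for every $r$.

We also need to know that the steps cannot grow quickly.

**Lemma 1** (size of the steps) *If $r\ge4L$, then for every $\nu$ and every $(x',w')\in Z$,*
$$(1-2L/r)\|\Delta^{\nu+1}\|^2\le\|\Delta^\nu\|^2\le2\big(\|x^\nu-x'\|^2+r^{-2}\|w^\nu-w'\|^2\big).\tag{2.9}$$

*Proof* Put $z^\nu=x^\nu+w^\nu/r$, so that $z^{\nu+1}=z^\nu+\Delta^\nu$. Consider two runs of the algorithm, and let $[\,\cdot\,]$ denote the difference between their values of a quantity. By (2.3),
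$$-L\|[\hat x^\nu]\|^2\le\langle[\mathcal F(\hat x^\nu)+v^\nu],[\hat x^\nu]\rangle=-r\langle[\Delta^\nu],[z^{\nu+1}]\rangle=\frac r2\big(\|[z^\nu]\|^2-\|[z^{\nu+1}]\|^2-\|[\Delta^\nu]\|^2\big).$$
Since $\|[\hat x^\nu]\|^2\le\|[z^{\nu+1}]\|^2+\|[\Delta^\nu]\|^2$, it follows that
$$(1-2L/r)\big(\|[z^{\nu+1}]\|^2+\|[\Delta^\nu]\|^2\big)\le\|[z^\nu]\|^2.$$
For the first inequality, take the second run to be the given one advanced by one iteration. For the second, take the run that stays at $(x',w')$. □

## 3 Convergence for affine problems

In this section the sets $C(\xi)$ are polyhedral and
$$F(x,\xi)=M(\xi)x+q(\xi),\quad\text{so that}\quad\mathcal F(x)=Ax+q\tag{3.1}$$
for a linear operator $A$ on $\mathcal L$. Let $S=A+A^*$.

We use Hoffman's bound [16] in the following form. For a solvable finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the largest violation. The constant does not depend on the right-hand sides. The other facts about polyhedra that we use are in [19, Sects. 19 and 23].

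For the next three lemmas, assume that (1.5) holds and that (1.3) has a solution, so that there is a pair $(x^*,w^*)\in Z$. Replacing $\mathcal C$ by $\mathcal C-x^*$ and $\mathcal F$ by $\mathcal F(\cdot+x^*)+w^*$ only translates the iterates. We may thus suppose that
$$(0,0)\in Z,\qquad\text{that is,}\qquad 0\in\mathcal C,\quad -q\in N_{\mathcal C}(0).\tag{3.2}$$
By (1.5), the quadratic form of $S$ is nonnegative on the span $\mathcal V$ of $\mathcal C\cap\mathcal N$. The letter $c$ denotes positive constants that may change from line to line. They depend on the problem, but never on $r$, $\nu$ or the starting pair.

**Lemma 2** (existence of a shear) *There are $e\ge0$ and a Lipschitz mapping $\beta:\mathcal N\to\mathcal M$ with $\beta(0)=0$ such that, for all $\hat x\in\mathcal C$ and $x'\in\mathcal C\cap\mathcal N$,*
$$\langle A(\hat x-x'),\hat x-x'\rangle\ge\langle\beta(P_{\mathcal N}\hat x-x'),P_{\mathcal M}\hat x\rangle-e\|P_{\mathcal M}\hat x\|^2.$$

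*Proof* Describe $\mathcal C$ by finitely many inequalities $\langle g_i,x\rangle\le\gamma_i$. Let $I$ index those that hold with equality throughout $\mathcal C\cap\mathcal N$. Then $\gamma_i=0$ for $i\in I$, and $\mathcal V$ is the common kernel of $P_{\mathcal M}$ and the functionals $\langle g_i,\cdot\rangle$, $i\in I$. Hence there are a linear mapping $B:\mathcal M\to\mathcal L$ and vectors $h_i$ with
$$P_{\mathcal V^\perp}x=BP_{\mathcal M}x+\sum_{i\in I}\langle g_i,x\rangle h_i\quad\text{for all }x\in\mathcal L.$$
The vector $-\sum_{i\in I}g_i$ is orthogonal to $\mathcal C\cap\mathcal N$, so it belongs to $N_{\mathcal C\cap\mathcal N}(0)=N_{\mathcal C}(0)+\mathcal M$. Thus some $k_0\in\mathcal M$ satisfies $\sum_{i\in I}|\langle g_i,\hat x\rangle|\le\langle k_0,\hat x\rangle$ for all $\hat x\in\mathcal C$. With $k=(\sum_{i\in I}\|h_i\|)k_0$ and $b=P_{\mathcal M}\hat x$, we get
$$\|P_{\mathcal V^\perp}\hat x-Bb\|\le\langle k,b\rangle\quad\text{for all }\hat x\in\mathcal C.$$
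Write $\hat x-x'=d+d'$, where $d=P_{\mathcal V}(P_{\mathcal N}\hat x-x')$ and $d'=P_{\mathcal V^\perp}\hat x$. Then $\|d'\|\le c\|b\|$ and $\langle Ad,d\rangle\ge0$, so
$$\langle A(d+d'),d+d'\rangle\ge\langle Sd,d'\rangle-c\|b\|^2\ge\big\langle B^*Sd-\|Sd\|k,\,b\big\rangle-c\|b\|^2.$$
Take $\beta(x)=B^*SP_{\mathcal V}x-\|SP_{\mathcal V}x\|k$. □

We fix this $\beta$ and let $\ell$ be its Lipschitz constant. Then (2.7) holds in every iteration and for every $x'\in\mathcal C\cap\mathcal N$.

To make the threshold for $r$ independent of the starting pair, we also study the problem far from its solutions. Write $\mathcal C=\mathcal P+\mathcal K$, where $\mathcal P$ is a polytope and $\mathcal K$ is the recession cone of $\mathcal C$. By (3.2), $\mathcal K\subset\mathcal C$. Define
$$Z^\infty=\{(x,w)\in\mathcal N\times\mathcal M\mid -Ax-w\in N_{\mathcal K}(x)\}.$$
Let $\sigma$ be the support function of $\mathcal P$. It is Lipschitz and piecewise linear. On the polar cone $\mathcal K^\circ$ it agrees with the support function of $\mathcal C$ and is nonnegative. In particular, $v\in N_{\mathcal C}(\hat x)$ implies $v\in\mathcal K^\circ$ and $\langle v,\hat x\rangle=\sigma(v)$.

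Part (a) of the next lemma is Robinson's bound [17]. Part (c) adds a gap term to the residual, an idea familiar from global error bounds for monotone linear complementarity problems [20].

**Lemma 3** (error bounds) *The sets $Z$ and $Z^\infty$ are convex polyhedra. There are $c,\delta>0$ such that the following hold for all $\hat x\in\mathcal C$ and $v\in N_{\mathcal C}(\hat x)$, with $x,w,\rho$ as in (2.4).*

(a) *$\operatorname{dist}((x,w),Z)\le c\rho$ if $\rho\le\delta$.*

(b) *$\operatorname{dist}((x,w),Z^\infty)\le c(\rho+1)$.*

(c) *$\operatorname{dist}((x,w),Z)\le c(\rho+\Gamma)$ for every $(x',w')\in Z$, where $\Gamma=\langle v+\mathcal F(x')+w',\hat x-x'\rangle$.*

*Proof* Take $(x_j,w_j)\in Z$ and $v_j=-\mathcal F(x_j)-w_j$ for $j=1,2$. The numbers $\langle v_1,x_1-x_2\rangle$ and $\langle v_2,x_2-x_1\rangle$ are nonnegative, and by (1.5) their sum is nonpositive. Both therefore vanish, so $v_1$ and $v_2$ are normal to $\mathcal C$ along the whole segment $[x_1,x_2]$. Since $\mathcal F$ is affine, $Z$ is convex. Choosing $(x_2,w_2)=(0,0)$ also shows that
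$$\langle v',x'\rangle=0\quad\text{when }(x',w')\in Z\text{ and }v'=-\mathcal F(x')-w'.\tag{3.3}$$
The graph of $N_{\mathcal C}$ is a finite union of polyhedra, and hence so is $Z$. Being convex, $Z$ is a polyhedron. The same reasoning applies to $Z^\infty$.

(a) Consider the affine mapping $(\hat x,v)\mapsto(P_{\mathcal N}(\mathcal F(\hat x)+v),P_{\mathcal M}\hat x)$ on one polyhedral piece of the graph of $N_{\mathcal C}$. If it has a zero there, Hoffman's bound gives $\operatorname{dist}((x,w),Z)\le c\rho$ on the whole piece. If not, its image is a polyhedron missing the origin, and $\rho$ is bounded away from zero on the piece. There are finitely many pieces, so (a) follows.

(b) For the homogeneous problem defining $Z^\infty$, all pieces can be taken to be cones, so only the first alternative occurs. Its error bound therefore holds for all residuals. Write $\hat x=p+d$ with $p\in\mathcal P$ and $d\in\mathcal K$. Since $p+\mathcal K\subset\mathcal C$, we have $v\in N_{\mathcal K}(d)$. In the homogeneous problem, the pair and residual associated with $(d,v)$ differ from $(x,w)$ and $\rho$ by at most $c$. This proves (b).

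(c) By (a), it suffices to prove the bound with $c(\rho+1+\Gamma)$ on the right. By (3.3),
$$\Gamma=\sigma(v)-\langle v,x'\rangle-\langle v',\hat x\rangle.$$
This is an affine function of $(x',w')$ that is nonnegative on $Z$, so it does not decrease along recession directions of $Z$. As $Z$ is the sum of a polytope and its recession cone, we may assume that $(x',w')$ lies in that fixed polytope.

By (b), choose $(x^\infty,w^\infty)\in Z^\infty$ within $c(\rho+1)$ of $(x,w)$, and put $v^\infty=-Ax^\infty-w^\infty$. From (2.4),
$$\|\hat x-x^\infty\|+\|v-v^\infty\|\le c(\rho+1).$$
Because $x'$ and $v'$ are bounded,
$$\Gamma+c(\rho+1)\ge\sigma(v^\infty)-\langle v^\infty,x'\rangle-\langle v',x^\infty\rangle=\sigma(v^\infty)+\langle q,x^\infty\rangle+\langle Sx^\infty,x'\rangle.$$
Now $\langle Ax^\infty,x^\infty\rangle=-\langle v^\infty,x^\infty\rangle=0$, and both $x^\infty$ and $x'$ lie in $\mathcal V$. The Cauchy–Schwarz inequality for $S$ on $\mathcal V$ gives $\langle Sx^\infty,x'\rangle=0$.

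It remains to show that
$$\operatorname{dist}((x^\infty,w^\infty),Z)\le c\big(\sigma(v^\infty)+\langle q,x^\infty\rangle\big).\tag{3.4}$$
Both terms on the right are nonnegative on $Z^\infty$. If both vanish, then $v^\infty-q$ lies in $N_{\mathcal C}(0)$ and is orthogonal to $x^\infty$. It then lies in $N_{\mathcal C}(x^\infty)$, which means that $(x^\infty,w^\infty)\in Z$. So the condition $\sigma(v^\infty)+\langle q,x^\infty\rangle\le0$ cuts out of $Z^\infty$ a subset of $Z$ containing the origin. This condition consists of finitely many linear inequalities, and Hoffman's bound gives (3.4). □

**Lemma 4** (nearest pairs) *Let $Y$ be $Z$ or $Z^\infty$, let $r\ge1$, and let $(x,w)\in\mathcal N\times\mathcal M$. Then $Q(x,w;\cdot,\cdot)$ attains its minimum over $Y$, and every minimizer $(x',w')$ satisfies*
$$\|x-x'\|+\|w-w'\|+\|w-w'+\beta(x-x')\|\le c\operatorname{dist}((x,w),Y).$$

*Proof* The function is continuous and coercive, so the minimum is attained. Let $d=\operatorname{dist}((x,w),Y)$ be attained at $(x^\circ,w^\circ)$. Then $\|x-x'\|^2\le Q(x,w;x^\circ,w^\circ)\le cd^2$. The section of $Y$ at $x'$ is nonempty, and $x'$ enters only the right-hand sides of the system describing it. Hoffman's bound provides $w''$ with $(x',w'')\in Y$ and
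$$\|w''-w^\circ\|\le c\|x'-x^\circ\|\le cd.$$
Comparing the minimizer with $(x',w'')$ gives
$$\|w-w'+\beta(x-x')\|\le\|w-w''+\beta(x-x')\|\le cd.$$
The bound on $\|w-w'\|$ follows, since $\|\beta(x-x')\|\le cd$. □

**Theorem 2** (linear convergence without monotone scenarios) *Let the sets $C(\xi)$ be polyhedral and the mappings $F(\cdot,\xi)$ affine. Suppose that (1.5) holds and that (1.3) has a solution. Then there are $\bar r>\max\{1,L\}$ and $\alpha\in(0,1)$, depending only on the problem, with the following property. For every $r\ge\bar r$ and every starting pair, the iterates of (2.1) converge to a solution $(\bar x,\bar w)$ of (1.4), and*
$$\|x^\nu-\bar x\|^2+\frac1{r^2}\|w^\nu-\bar w\|^2=O\Big(\big(1-\alpha/r^2\big)^\nu\Big)\quad\text{as }\nu\to\infty.\tag{3.5}$$

*Proof* We adopt the normalization (3.2). We impose finitely many lower bounds on $r$, none depending on the starting pair, beginning with $r\ge\max\{1,4L,8e,2\ell\}$.

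*Step 1: eventually $\|\Delta^\nu\|^2\le cr$.* Let $U_\nu$ be the minimum of $Q(x^\nu,w^\nu;\cdot,\cdot)$ over $Z^\infty$, attained at $(x',w')$. Form $u^\nu$ and $\Gamma^\nu$ from this pair. By Lemma 3(b), Lemma 4 and (2.5),
$$\|x^\nu-x'\|+\|w^\nu-w'\|+\|u^\nu\|\le c(r\|\Delta^\nu\|+1).\tag{3.6}$$
Put $v'=-Ax'-w'\in N_{\mathcal K}(x')$. By (2.3) and (3.6), the same bound holds for $\|\hat x^\nu-x'\|+\|v^\nu-v'\|$. We have $\langle v^\nu,x'\rangle\le0$, $\langle v',x'\rangle=0$ and $\langle v',\hat x^\nu\rangle\le\sigma(v')$. Hence
$$\Gamma^\nu=\langle v^\nu-v'+q,\hat x^\nu-x'\rangle\ge\sigma(v^\nu)-\sigma(v')-\|q\|\,\|\hat x^\nu-x'\|\ge-c(r\|\Delta^\nu\|+1).$$
Inserting these estimates into (2.8), we find for large $r$ that
$$U_{\nu+1}\le U_\nu-\Big(\frac34-\frac cr\Big)\|\Delta^\nu\|^2+c\|\Delta^\nu\|+c\le U_\nu-\frac12\|\Delta^\nu\|^2+c.\tag{3.7}$$
By (3.6), $U_\nu\le cr^2(\|\Delta^\nu\|^2+1)$. Therefore $U_{\nu+1}\le(1-1/(cr^2))U_\nu+c$, and so $U_\nu\le cr^2$ for all large $\nu$. Only the index from which this holds depends on the starting pair.

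Let $m=\lceil r\rceil$. Summing (3.7) over $m$ iterations gives, for all large $\nu$,
$$\sum_{j=\nu-m}^{\nu-1}\|\Delta^j\|^2\le cr^2.$$
By Lemma 1, each term is at least $(1-2L/r)^m\|\Delta^\nu\|^2\ge\exp(-8L)\|\Delta^\nu\|^2$. Thus $\|\Delta^\nu\|^2\le cr$ for all large $\nu$.

*Step 2: descent toward $Z$.* Let $D_\nu$ be the minimum of $Q(x^\nu,w^\nu;\cdot,\cdot)$ over $Z$, and now form $u^\nu$ and $\Gamma^\nu\ge0$ from a minimizer in $Z$. By Lemma 3(c), Lemma 4 and (2.5),
$$\|u^\nu\|\le c(r\|\Delta^\nu\|+\Gamma^\nu).$$
Then (2.8) gives
$$D_{\nu+1}\le D_\nu-\Big(\frac34-\frac cr\Big)\|\Delta^\nu\|^2-\frac1r\Big(2-\frac{c\|\Delta^\nu\|}r\Big)\Gamma^\nu.\tag{3.8}$$
By Step 1, eventually $\|\Delta^\nu\|/r\le c/\sqrt r$. For large $r$ we conclude that
$$D_{\nu+1}\le D_\nu-\tfrac12\|\Delta^\nu\|^2\quad\text{for all large }\nu.\tag{3.9}$$

*Step 3: the rate.* By (3.9), $\Delta^\nu\to0$, so eventually $\rho^\nu\le\delta$. Lemma 3(a), Lemma 4 and (2.5) then yield
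$$\operatorname{dist}((x^\nu,w^\nu),Z)\le cr\|\Delta^\nu\|,\qquad D_\nu\le cr^2\|\Delta^\nu\|^2.$$
With (3.9), this gives $D_{\nu+1}\le(1-\alpha/r^2)D_\nu$ for all large $\nu$, where $\alpha\in(0,1)$ depends only on the problem. Since eventually $\|\Delta^\nu\|^2\le2D_\nu$, the steps decay geometrically. The iterates therefore converge, and their limit lies in the closed set $Z$. The left side of (3.5) equals $\|\sum_{j\ge\nu}\Delta^j\|^2$, so (3.5) follows. □

There are two differences from the conclusion of [3, Theorem 2]. The parameter must be large, which Example 1 shows to be unavoidable. Also, the rate is R-linear: the quantity shown to decrease eventually in every iteration is $D_\nu$, not the left side of (3.5).

Theorem 2 has a converse.

**Theorem 3** (the exact condition on the matrices) *For given matrices $M(\xi)$, the following are equivalent.*

(a) *$E_\xi[x(\xi)\cdot M(\xi)x(\xi)]\ge0$ for all $x\in\mathcal N$.*

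(b) *For all vectors $q(\xi)$ and polyhedral sets $C(\xi)$ such that (1.3) is solvable, there is $\bar r$ such that (2.1) converges from every starting pair whenever $r\ge\bar r$.*

*Proof* Theorem 2 shows that (a) implies (b). Suppose $\langle Ad,d\rangle<0$ for some $d\in\mathcal N$. After a small perturbation and scaling, $d$ has norm 1 and a nonzero first-stage component. Take $q=0$ and $C(\xi)=\mathbb R\,d(\xi)$. Then $\mathcal C$ is a subspace, $\mathcal C\cap\mathcal N=\mathbb Rd$, and $0$ solves (1.3).

Fix any $r>\max_\xi\|M(\xi)\|$. For $\theta\in(0,1]$, consider on $\mathcal C$ the operator
$$T_\theta=P_{\mathcal C}\big(A+r\theta P_{\mathcal N}+r\theta^{-1}P_{\mathcal M}\big).$$
We have $\det T_1>0$, since $T_1$ has positive definite symmetric part. Represent $T_\theta$ in an orthonormal basis of $\mathcal C$ beginning with $d$, and multiply all rows but the first by $\theta$. As $\theta\to0$, the result tends to a block triangular matrix. Its first diagonal block is $\langle Ad,d\rangle<0$. Its second represents the form $r\|P_{\mathcal M}x\|^2$ on $\mathcal C\cap d^\perp$, which is positive definite. Thus $\det T_\theta<0$ for small $\theta$.

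Consequently $T_\theta\hat x=0$ for some $\theta\in(0,1)$ and some nonzero $\hat x\in\mathcal C$. With $\lambda=1/(1-\theta)>1$, the unbounded sequence
$$x^\nu=\lambda^\nu P_{\mathcal N}\hat x,\qquad w^\nu=\lambda^\nu r\theta^{-1}P_{\mathcal M}\hat x,\qquad\hat x^\nu=\lambda^{\nu+1}\hat x$$
satisfies (2.2) and (2.3). Hence (b) fails. □

## 4 Application to stochastic linear complementarity problems

When $C(\xi)=\mathbb R^n_+$ in the affine setting, (1.4) asks for $x\in\mathcal N$ and $w\in\mathcal M$ with
$$0\le x(\xi)\perp M(\xi)x(\xi)+q(\xi)+w(\xi)\ge0\quad\text{for all }\xi.\tag{4.1}$$
The subproblems in (2.1) are then linear complementarity problems with the positive definite matrices $M(\xi)+rI$. In [3, Theorem 3], every $M(\xi)$ is required to be positive semidefinite.

The gain over that requirement is easiest to see in the two-stage model, where $\mathcal N$ consists of all responses $(x_1,x_2(\xi))$. Let $S_{ij}(\xi)$ be the corresponding blocks of $M(\xi)+M(\xi)^T$. With $+$ denoting the pseudoinverse, put
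$$\Sigma(\xi)=S_{11}(\xi)-S_{12}(\xi)S_{22}(\xi)^+S_{21}(\xi).$$

**Theorem 4** (complementarity with monotonicity in expectation) *Suppose (4.1) has a solution and the matrices satisfy condition (a) of Theorem 3. Then for all sufficiently large $r$, progressive hedging converges to a solution from every starting pair, at the rate (3.5).*

*In the two-stage model, that condition holds if and only if*
$$S_{22}(\xi)\succeq0\ \text{ and }\ \operatorname{rge}S_{21}(\xi)\subset\operatorname{rge}S_{22}(\xi)\ \text{ for all }\xi,\qquad E_\xi[\Sigma(\xi)]\succeq0.\tag{4.2}$$
*Given (4.2), monotonicity in every scenario requires in addition that $\Sigma(\xi)\succeq0$ for all $\xi$. Elicitability requires in addition that every $\Sigma(\xi)$ vanish on the kernel of $E_\xi[\Sigma(\xi)]$.*

*Proof* The first assertion is a case of Theorem 2. The quadratic form of $M(\xi)+M(\xi)^T$ is bounded below in $x_2$, for every $x_1$, exactly when the first two conditions in (4.2) hold for $\xi$. Its minimum is then $x_1\cdot\Sigma(\xi)x_1$, attained at $x_2=-S_{22}(\xi)^+S_{21}(\xi)x_1$. The vectors $x_2(\xi)$ can be chosen independently of each other. This proves the criterion (4.2) and the claim about individual scenarios.

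Since $\mathcal C$ has nonempty interior, elicitability makes $S+2eP_{\mathcal M}$ positive semidefinite for some $e$. Take $x_1$ in the kernel of $E_\xi[\Sigma(\xi)]$ and complete it to $x\in\mathcal N$ by the minimizing $x_2(\xi)$. Then $\langle(S+2eP_{\mathcal M})x,x\rangle=0$, so $Sx=0$. But $(Sx)(\xi)=(\Sigma(\xi)x_1,0)$. □

For an illustration, let two players choose $y\ge0$ and $z\ge0$ before $\xi$ is known, with no second-stage variables. Their costs are $y\cdot J_1(\xi)z$ and $y\cdot J_2(\xi)z$ plus linear terms, so that
$$M(\xi)=\begin{bmatrix}0&J_1(\xi)\\ J_2(\xi)^T&0\end{bmatrix},\qquad\Sigma(\xi)=M(\xi)+M(\xi)^T.$$
If an equilibrium exists, Theorem 4 applies as soon as $E_\xi[J_1(\xi)+J_2(\xi)]=0$. Elicitability would force $J_1(\xi)+J_2(\xi)=0$ in every scenario.

## 5 Extension to nonlinear problems

Theorem 1 does not depend on affine or polyhedral structure, but without that structure an error bound has to be assumed. We say that the *local error bound* holds if every pair in $Z$ has a neighborhood and constants $\kappa,\delta>0$ such that
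$$\operatorname{dist}((x,w),Z)\le\kappa\rho\tag{5.1}$$
whenever $(x,w)$ and $\rho$ arise from (2.4), $(x,w)$ lies in that neighborhood, and $\rho\le\delta$. This is metric subregularity of the partial inverse of $\mathcal F+N_{\mathcal C}$ at its zeros.

**Theorem 5** (convergence for smooth mappings) *Let each $F(\cdot,\xi)$ be twice continuously differentiable on $\mathbb R^n$ and Lipschitz on the closed convex set $C(\xi)$. Suppose that $\mathcal F$ is monotone on $P_{\mathcal N}(\mathcal C)$, that $\mathcal N$ meets $\operatorname{ri}\mathcal C$, that (1.3) has a unique solution $\bar x$, and that the local error bound holds. Then for every $R>0$ there are $\bar r$ and $\alpha\in(0,1)$ with the following property. If $r\ge\bar r$ and $\|x^0\|+\|w^0\|/r\le R$, the iterates converge to a pair $(\bar x,\bar w)\in Z$ at the rate (3.5).*

*Proof* Here $Z=\{\bar x\}\times W$ with $W$ nonempty and closed. Fix $w^*\in W$ and put $R_1=2(R+\|\bar x\|+\|w^*\|)$. Let $\mathcal B$ be the closed ball of radius $5R_1$ about $\bar x$. Constants may now depend on $R$.

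The function $\varphi(x)=\langle\mathcal F(x)-\mathcal F(\bar x),x-\bar x\rangle$ is nonnegative on $P_{\mathcal N}(\mathcal C)$ and has $\nabla\varphi(\bar x)=0$. Let $\ell$ be a Lipschitz constant for $\nabla\varphi$ on $\mathcal B$, and define
$$\beta(x-\bar x)=P_{\mathcal M}\nabla\varphi(x),\qquad e=\ell/2.$$
Expanding $\varphi$ about $x^{\nu+1}=P_{\mathcal N}\hat x^\nu$ shows that (2.7) holds with $x'=\bar x$ whenever $x^\nu,x^{\nu+1},\hat x^\nu\in\mathcal B$.

Next we verify bounds (a) and (c) of Lemma 3 for $\hat x\in\mathcal B\cap\mathcal C$. Let $\mathcal M_0$ be the span of $P_{\mathcal M}(\mathcal C)$. Elements of $\mathcal M\cap\mathcal M_0^\perp$ are orthogonal to $\mathcal C$, and translation by them leaves $W$ and all normal cones to $\mathcal C$ invariant. Adding one of them to $v$ changes neither $\rho$, nor $\Gamma$, nor the distance to $Z$. So we may assume $w\in\mathcal M_0$.

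Since $0\in\operatorname{ri}P_{\mathcal M}(\mathcal C)$, there is a polytope in $\mathcal C$ whose image under $P_{\mathcal M}$ contains the ball of some radius $\varepsilon>0$ about the origin of $\mathcal M_0$. Choose $y$ in this polytope with $\langle w,y\rangle=-\varepsilon\|w\|$. By (2.4), $\|v+w\|\le c(\rho+1)$, and therefore
$$\varepsilon\|w\|-c(\rho+1)\le\langle v,y-\bar x\rangle\le\langle v,\hat x-\bar x\rangle\le\min\{\Gamma,\ \rho\|w\|+c(\rho+1)\}.\tag{5.2}$$
Thus $w$ is bounded when $\rho\le\varepsilon/2$. If (a) failed, there would be a sequence with $\rho_j\to0$ and $\operatorname{dist}((x_j,w_j),Z)>j\rho_j$. A subsequence would converge to a pair in $Z$, because the graph of $N_{\mathcal C}$ is closed, and this would contradict (5.1). So (a) holds. By (5.2) we also have $\operatorname{dist}((x,w),Z)\le c(\rho+1+\Gamma)$, which together with (a) gives (c). The conclusion of Lemma 4 holds for $Y=Z$ and $x\in\mathcal B$, because $x'=\bar x$ is fixed.

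Define $D_\nu$ as before, and take $r\ge\max\{1,4L,4\ell\}$. Then $D_0\le R_1^2$. If $D_\nu\le R_1^2$, the minimizing pair has $\|x^\nu-\bar x\|\le R_1$ and $\|w^\nu-w'\|/r\le2R_1$. Lemma 1 gives $\|\Delta^\nu\|\le4R_1$, so $x^\nu,x^{\nu+1},\hat x^\nu\in\mathcal B$. Hence (3.8) is valid, and for large $r$ it yields $D_{\nu+1}\le D_\nu-\frac12\|\Delta^\nu\|^2$. By induction this holds for all $\nu$. Step 3 of the proof of Theorem 2 completes the argument. □

For complementarity problems $P_{\mathcal N}(\mathcal C)=\mathcal C\cap\mathcal N$, so the monotonicity assumption in Theorem 5 is again just (1.5).

## 6 Examples

Both examples have one stage, two equally likely scenarios $\xi=\pm1$, and $C(\xi)=\mathbb R^2$, identified with $\mathbb C$. We take
$$F(y,\xi)=f(y)+\xi\mu y,\qquad\mu=(1+i)/\sqrt2,$$
with $f$ monotone. Then $\mathcal F$ is monotone on $\mathcal N$. Writing elements of $\mathcal M$ as $\xi$ times a complex number, we can express the iteration as
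$$ra^\nu+f_+^\nu+\mu b^\nu=0,\qquad w^{\nu+1}+\mu x^{\nu+1}+f_-^\nu=0,\qquad w^{\nu+1}=w^\nu+rb^\nu,\tag{6.1}$$
where $f_\pm^\nu=\frac12[f(x^{\nu+1}+b^\nu)\pm f(x^{\nu+1}-b^\nu)]$.

**Example 1** (the threshold and the rate) Let $f(y)=i\omega y$ with $0<\omega\le\frac12$. Theorem 2 applies, and $Z=\{(0,0)\}$. For $\hat x=x+\xi b$, put $t=P_{\mathcal N}\mathcal F(\hat x)=i\omega x+\mu b$. Then
$$\langle\mathcal F(\hat x),\hat x\rangle=\sqrt2\,x\cdot b=\frac{\sqrt2}\omega(-it)\cdot b-\frac{|b|^2}\omega.$$
As $t$ and $b$ vary independently, (1.6) forces $ee'\ge1/(2\omega^2)\ge2$, even locally. So the problem violates the condition of [12]. It is not elicitable either, since that would allow $e'=0$.

For $r>1$, the iteration is a complex-linear mapping of $\mathbb C^2$. Substitution in (6.1) shows that $\lambda=s/(s-1)$ is an eigenvalue when $(r/s+i\omega)(rs+i\omega)=i$, that is, when
$$s+\frac1s=\frac{1+i(r^2-\omega^2)}{\omega r}.$$
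The two roots are distinct and give both eigenvalues. They are reciprocal, so their real parts have the same sign, and these real parts add up to $1/(\omega r)$. Moreover
$$|\lambda|^{-2}=1+(1-2\operatorname{Re}s)/|s|^2.$$
The algorithm therefore converges for $r\ge2/\omega$ and has unbounded trajectories for $1<r<1/\omega$. Since $L\le\frac32$ for all these $\omega$, the threshold $\bar r$ cannot be bounded in terms of $L$ alone. As $r\to\infty$, the larger root satisfies $|s|\sim r/\omega$, so $|\lambda|^2=1-(\omega^2+o(1))/r^2$. The order $r^{-2}$ in (3.5) is thus sharp.

**Example 2** (failure without an error bound) We construct a smooth, Lipschitz, monotone $f$ whose only zero is $0$, such that $x^\nu\not\to0$ for every $r\ge3$ whenever $x^0\ne0$ and $w^0=0$. All hypotheses of Theorem 5 other than the error bound then hold.

Let $\chi$ be smooth, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Let $\psi$ be smooth and convex, zero on $[0,1]$ and affine on $[4,\infty)$, with $\psi',\psi''>0$ on $[2,3]$. Put
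$$H(y)=\chi(|y|)\,iy+K\nabla_y\psi(|y|).$$
The Jacobian of the first term is skew except on the annulus $2\le|y|\le3$, where the Hessian of $\psi(|y|)$ is positive definite. So $H$ is monotone for large $K$. It vanishes on the unit disk, its derivatives of each order are bounded, and $H(y)-iy$ is bounded. Also $H(y)\cdot y\ge0$, with strict inequality for $|y|\ge2$. Define
$$f(y)=\sum_{k\ge1}\omega_k\tau_kH(y/\tau_k),\qquad\tau_k=2^{-k^2},\quad\omega_k=\varepsilon\,2^{-k^3},$$
with $\varepsilon>0$ so small that $f$ has Lipschitz constant at most $\frac1{10}$. The differentiated series of every order converge uniformly. Hence $f$ is smooth and monotone, its Jacobian vanishes at $0$, and $f(y)\cdot y>0$ for $y\ne0$.

Let $t_k=k\tau_k$. On the disk $|y|\le3t_k$ the terms with index below $k$ vanish. On that disk, as $k\to\infty$,
$$f(y)=i\omega_ky+o(\omega_kt_k)\ \text{ uniformly, and } f\text{ has Lipschitz constant }O(\omega_k).\tag{6.2}$$

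Put $\eta^\nu=w^\nu+\mu x^\nu$. From (6.1) we get $\eta^{\nu+1}=-f_-^\nu$ and
$$\Big(r-\frac ir\Big)a^\nu=-f_+^\nu-\frac\mu r(\eta^{\nu+1}-\eta^\nu),\qquad\Big(r-\frac ir\Big)b^\nu=\eta^{\nu+1}-\eta^\nu+\frac\mu rf_+^\nu.\tag{6.3}$$
Thus $m_\nu=\max\{|a^\nu|,|b^\nu|\}$ satisfies
$$rm_\nu\le|f_+^\nu|+|f_-^\nu|+|\eta^\nu|\le\tfrac1{10}(|x^\nu|+3m_\nu)+|\eta^\nu|.\tag{6.4}$$
If $|\eta^\nu|\le|x^\nu|$, as is true for $\nu=0$, then $m_\nu\le\frac12|x^\nu|$ and $|\eta^{\nu+1}|\le\frac1{20}|x^\nu|\le|x^{\nu+1}|$. By induction these inequalities hold for all $\nu$, and $|x^{\nu+1}|\ge\frac12|x^\nu|>0$.

Suppose $x^\nu\to0$. Because $f(y)=o(|y|)$, the quantities $f_\pm^\nu$ and $\eta^\nu$ are $o(|x^\nu|)$, and by (6.4) so is $m_\nu$. For large $k$, let $\nu$ be the last index with $|x^\nu|\ge t_k$. Then $\nu\to\infty$ with $k$, and $|x^\nu|<2t_k$. The points at which $f$ is evaluated in iterations $\nu-1$ and $\nu$ all equal $x^\nu+o(t_k)$. By (6.2), $\eta^\nu$ and $\eta^{\nu+1}$ are $o(\omega_kt_k)$, while $f_+^\nu=i\omega_kx^\nu+o(\omega_kt_k)$. So (6.3) gives
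$$x^{\nu+1}=\Big(1+\omega_k\Big[\frac{-i}{r-i/r}+o(1)\Big]\Big)x^\nu,\qquad\text{where}\quad\operatorname{Re}\frac{-i}{r-i/r}=\frac r{r^4+1}>0.$$
For large $k$ this implies $|x^{\nu+1}|>|x^\nu|\ge t_k$, contrary to the choice of $\nu$.

Thus, for large $r$, the linear convergence in [3, Theorem 2] for affine polyhedral problems survives under (1.5) alone. Its convergence assertion for general nonlinear problems does not, however large $r$ is taken.
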